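\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{discussion}{Discussion}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Short Proofs for Bandits with Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Huang, Li and Zhang [NeurIPS 2021] proved that the min-max regret of a weakly observable feedback graph with $n$ arms lies between $\Omega((\delta^*/\alpha)^{1/3}T^{2/3})$ and $O((\delta^*\log n)^{1/3}T^{2/3})$ for large $T$. Here $\delta^*$ is the fractional weak domination number and $\alpha$ is the integrality gap of vertex packing. Their lower bound rests on a bound of order $\max\{|S|/k,\log|S|\}^{1/3}T^{2/3}$ for $k$-packing independent sets $S$. We give short, self-contained proofs of all three results, with explicit constants. For the upper bound, a division update of the weights reduces the analysis to one inequality for each arm. For the lower bounds, we compare two distributions on one event. The terms $|S|/k$ and $\log|S|$, originally obtained by separate arguments, come from the two directions of the relative entropy between these distributions.
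\end{abstract}

\maketitle

\section{Introduction}

In the bandit problem with graph feedback~\cite{MS11}, the $n$ arms are the vertices of a directed graph $G$. In each of $T$ rounds a player pulls an arm, pays its loss, and sees the losses of its out-neighbors. Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK15} showed that the min-max regret $R(G,T)$ grows like $T^{2/3}$ exactly when $G$ is weakly observable.

Chen, Huang, Li and Zhang~\cite{CHLZ21} bounded the coefficient of $T^{2/3}$ through a pair of dual linear programs. The covering program has value $\delta^*$, and the packing program has integrality gap $\alpha$ (see Section~\ref{sec:pre} for definitions). We give a simpler proof of their main result, which consists of Theorems~1--3 of their paper. We keep their numbering and make the constants explicit. The first part is the upper bound.

\begin{theorem}\label{thm:ub}
If $G$ is weakly observable and $T\ge n^3\log n/(\delta^*)^2$, then the algorithm of Section~\ref{sec:alg} has regret at most
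\[
3\,(\delta^*\log n)^{1/3}\,T^{2/3}
\]
on every loss sequence.
\end{theorem}

The second part has the longest proof in~\cite{CHLZ21}. It concerns an independent set $S$ of which no single pull reveals more than $k$ arms.

\begin{theorem}\label{thm:pack}
Let $k\ge1$, and let $S$ be a $k$-packing independent set of $G$ with $|S|\ge2$. Put $K=\max\{|S|/k,\log|S|\}$. For every $T\ge1$,
\[
R(G,T)\ge\frac1{16}\min\{K,T\}^{1/3}\,T^{2/3}.
\]
\end{theorem}

The minimum with $T$ is needed because the regret never exceeds $T$. It is left implicit in~\cite{CHLZ21}, where the proof takes $|S|$ and $T$ to be large. The third part expresses the lower bound through $\delta^*$.

\begin{theorem}\label{thm:dual}
If $G$ is weakly observable and $T\ge\delta^*/\alpha$, then
\[
R(G,T)\ge\frac1{26}\,(\delta^*/\alpha)^{1/3}\,T^{2/3}.
\]
\end{theorem}

Our argument also accepts fractional packings. It therefore gives Corollaries~4 and~5 of~\cite{CHLZ21} without any estimate of $\alpha$.

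\begin{corollary}\label{cor:color}
Let $G$ be weakly observable and $T\ge\delta^*$. If the vertices without self-loops can be covered by $\chi$ independent sets, then
\[
R(G,T)\ge\frac1{16}\,(\delta^*/\chi)^{1/3}\,T^{2/3}.
\]
One may take $\chi=2\Delta+1$ if all in-degrees are at most $\Delta$, and $\chi=5$ if $G$ is $1$-degenerate.
\end{corollary}

The only theorem we use without proof is linear programming duality. The only analytic fact behind Theorems~\ref{thm:ub}--\ref{thm:dual} is $\log x\le x-1$.

\subsection*{Comparison with previous proofs}

Table~\ref{tab} lists the ingredients of the two proofs.

\begin{table}[ht]
\caption{Ingredients of the proofs}\label{tab}
\small
\begin{tabular}{p{0.17\textwidth}p{0.45\textwidth}p{0.28\textwidth}}
\toprule
Step & In \cite{CHLZ21} & Here\\
\midrule
Upper bound & A quoted local-norm bound for mirror descent, then a second-moment estimate & Inequality~\eqref{eq:arm} for each arm\\
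\midrule
The term $|S|/k$ & A reduction to best arm identification, a second reduction by a Chernoff bound, and the lower bound of~\cite{MT04} & Lemma~\ref{lem:kl} for a pair $(Q,P)$\\
\midrule
The term $\log|S|$ & The first reduction again, a coupling with a non-adaptive player, Fano's inequality and tensorization & Lemma~\ref{lem:kl} for the pair $(P,Q)$\\
\midrule
Special graphs & Two bounds on integrality gaps & Greedy coloring\\
\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
Most of the saving is in the lower bound. The shortest route to Theorem~\ref{thm:pack} that we can assemble from earlier work still has two parts. For $|S|/k$ one adapts the proof in~\cite{ACDK15}, which caps the number of costly pulls by modifying the player and then applies Pinsker's inequality. For $\log|S|$ one uses Fano's method, as in~\cite{CLS05,CHLZ21}. Theorem~\ref{thm:dual} needs a third argument, also from~\cite{ACDK15}, for graphs whose packings are all small. Section~\ref{sec:meta} replaces the three by one computation, with one gap parameter and an unmodified player.

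The upper bound was already the easier half, and there the saving is modest. The shortest earlier proof we know is the analysis of Exp3.G~\cite{ACDK15}, run with the exploration distribution of~\cite{CHLZ21}. Ours dispenses with its second-order bound for exponential weights and with the second moments of the loss estimates.
\end{discussion}

\subsection*{Related Work}

Later algorithms for weakly observable graphs aim at sharper bounds on special graphs~\cite{HZ22}, high-probability guarantees~\cite{LTZZ22}, or adaptation to stochastic losses~\cite{TI24,LY26}. They are more elaborate than Exp3.G. Chen, He and Zhang~\cite{CHZ23} extended Theorem~\ref{thm:pack} to sums over disjoint parts of the graph, again through best arm identification. Koc\'ak and Carpentier~\cite{KC23} proved a lower bound in terms of a fractional covering program for graphs with all self-loops. It is the closest relative we know of our Lemma~\ref{lem:frac}.

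Our proofs are built from known ideas. The exploration distribution and the parameters are those of~\cite{CHLZ21}. The update is a reciprocal form of the Prod rule~\cite{CMS07}. It amounts to exponential weights with a logarithmic loss estimate of the kind used in~\cite{NB16}, and its bias resembles implicit exploration~\cite{KNVM14,Neu15}. The hard instance merges the two constructions of~\cite{ACDK15}, and a reference arm also appears in~\cite{MT04}. Testing with the arm pulled in a random round follows~\cite{BMS09}. The relative entropy computation is standard~\cite{ACFS02,KCG16}, and Lemma~\ref{lem:kl} is an elementary Fano-type inequality (see~\cite{GMS17}). Reading a sequential test in both directions goes back to Wald~\cite{Wal47}. What we add is an arrangement in which one inequality gives the upper bound and one test gives all the lower bounds.

After the definitions in Section~\ref{sec:pre}, we state the algorithm in Section~\ref{sec:alg} and analyze it in Section~\ref{sec:ana}. Section~\ref{sec:lb} derives the lower bounds from a single meta lower bound, which is proved in Section~\ref{sec:meta}.

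\section{Preliminaries}\label{sec:pre}

Logarithms without a subscript are natural. For a vector $x$ and a set $W$ of indices, we write $x(W)=\sum_{i\in W}x(i)$.

\subsection{Graphs}

Let $G=(V,E)$ be a directed graph on $V=[n]$, with self-loops allowed. The in- and out-neighborhoods of $v$ are $\Nin(v)$ and $\Nout(v)$, and $U$ is the set of vertices that have no self-loop. The graph is \emph{weakly observable} if every vertex has an in-neighbor and
\begin{equation}\label{eq:weak}
\text{there are distinct } v,b\in V \text{ with } (v,v)\notin E \text{ and } (b,v)\notin E.
\end{equation}
A set $S$ is \emph{independent} if it spans no edge, self-loops included. It is \emph{$k$-packing independent} if also $|\Nout(v)\cap S|\le k$ for all $v\in V$. The graph is \emph{$1$-degenerate} if it can be emptied by steps of two kinds: delete the only in-edge of a vertex, or delete a vertex that has no in-edge and at most one out-edge.

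For weakly observable $G$, the \emph{fractional weak domination number} is
\[
\delta^*=\min\{x(V): x\in[0,1]^V,\ x(\Nin(i))\ge1 \text{ for all } i\in U\},
\]
and $1\le\delta^*\le n$. A \emph{fractional packing} is a vector $y\in[0,1]^V$ that vanishes outside $U$ and has $y(\Nout(v))\le1$ for all $v\in V$. In both programs the upper bounds on the coordinates are redundant. So, by linear programming duality~\cite{Sch86}, the maximum of $y(V)$ over fractional packings equals $\delta^*$. Let $\zeta$ be the maximum over $\{0,1\}$-valued packings. The \emph{integrality gap} is $\alpha=\delta^*/\zeta$.

\subsection{Bandits}

A loss sequence consists of vectors $\ell_1,\dots,\ell_T\in[0,1]^V$. An algorithm knows $G$ and $T$. In round $t$ it draws an arm $A_t$ from a distribution determined by its earlier pulls and observations, and then observes $\ell_t(i)$ for all $i\in\Nout(A_t)$. Its regret against an arm $a$ is $\E\sum_t(\ell_t(A_t)-\ell_t(a))$, and its \emph{regret} is the maximum of this over $a$. The \emph{min-max regret} $R(G,T)$ is the infimum over algorithms of the supremum of the regret over loss sequences.

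\subsection{Information Theory}

For positive probability distributions $\mu,\nu$ on a finite set, the relative entropy is $\KL(\mu\|\nu)=\E_\mu\log(\mu/\nu)$.

\begin{lemma}\label{lem:kl}
Let $s\ge1$. If some event $F$ has $\mu(F)\ge\frac34$ and $\nu(F)\le\frac1{4s}$, then $\KL(\mu\|\nu)\ge\frac14\log_2(1+s)$.
\end{lemma}

\begin{proof}
Put $f=1+s\mathbf 1_F$. Since $\log x\le x-1$,
\[
\mu(F)\log(1+s)-\KL(\mu\|\nu)=\E_\mu\log\frac{f\nu}{\mu}\le\E_\nu f-1=s\,\nu(F)\le\frac14 .
\]
As $\frac34\log2>\frac12$, this gives $\KL(\mu\|\nu)\ge\frac12\log_2(1+s)-\frac14\ge\frac14\log_2(1+s)$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Let $x^*$ attain the minimum that defines $\delta^*$. Set $\gamma=(\delta^*\log n/T)^{1/3}$ and $\eta=\gamma^2/\delta^*$. The assumption on $T$ in Theorem~\ref{thm:ub} says that $\gamma\le\delta^*/n$. Hence
\begin{equation}\label{eq:par}
\gamma\le1,\qquad n\eta\le\gamma,\qquad \frac{\log n}{\eta}=\gamma T.
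\end{equation}
The algorithm starts from the uniform distribution $X_1$ on $V$ and does the following in round $t$.
\begin{itemize}
\item Pull $A_t\sim\tilde X_t=(1-\gamma)X_t+\gamma x^*/\delta^*$. Arm $i$ is then observed with probability $o_t(i)=\tilde X_t(\Nin(i))$.
\item Put $z_t(i)=\eta\ell_t(i)/o_t(i)$ if $i$ was observed, and $z_t(i)=0$ otherwise.
\item Let $X_{t+1}$ be the distribution with $X_{t+1}(i)$ proportional to $X_t(i)/(1+z_t(i))$.
\end{itemize}

\section{The Analysis}\label{sec:ana}

Fix an arm $a$. Let $\E_t$ denote expectation given the first $t-1$ rounds, and let $r_t(a)=\inner{\tilde X_t}{\ell_t}-\ell_t(a)$ be the conditional expected regret of round $t$. The next lemma says that regret against $a$ pushes the probability of $a$ up.

\begin{lemma}\label{lem:step}
In every round, $\E_t\bigl[X_t(a)/X_{t+1}(a)\bigr]\le1+\eta\,(2\gamma-r_t(a))$.
\end{lemma}

\begin{proof}
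We omit the subscript $t$ where no confusion arises. By the update rule,
\[
\frac{X_t(a)}{X_{t+1}(a)}=(1+z(a))\Bigl(1-\sum_iX(i)\frac{z(i)}{1+z(i)}\Bigr)\le1+z(a)-\sum_iX(i)\frac{z(i)}{1+z(i)} .
\]
The variable $z(i)$ equals $\eta\ell(i)/o(i)$ with probability $o(i)$ and is zero otherwise. Since $\ell(i)\le1$,
\begin{equation}\label{eq:mean}
\E_t\Bigl[\frac{X_t(a)}{X_{t+1}(a)}\Bigr]\le1+\eta\ell(a)-\eta\sum_i\ell(i)\,\frac{X(i)\,o(i)}{o(i)+\eta}.
\end{equation}
We claim that every arm satisfies
\begin{equation}\label{eq:arm}
\frac{X(i)\,o(i)}{o(i)+\eta}\ge(1-\gamma)X(i)-\eta .
\end{equation}
The left side is nondecreasing in $o(i)$. Write $w=(1-\gamma)X(i)$. If $i\in U$, then $o(i)\ge\gamma/\delta^*=\eta/\gamma$, so the left side is at least $X(i)/(1+\gamma)\ge w$. If $i$ has a self-loop, then $o(i)\ge w$, so the left side is at least $w^2/(w+\eta)\ge w-\eta$.

By~\eqref{eq:arm} and~\eqref{eq:par}, the sum in~\eqref{eq:mean} is at least $(1-\gamma)\inner{X}{\ell}-n\eta\ge\inner{\tilde X}{\ell}-2\gamma$.
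\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We have $X_1(a)=1/n$ and $X_{T+1}(a)\le1$. By $\log x\le x-1$ and Lemma~\ref{lem:step},
\[
-\log n\le\sum_{t=1}^T\E\log\frac{X_t(a)}{X_{t+1}(a)}\le\eta\Bigl(2\gamma T-\E\sum_{t=1}^Tr_t(a)\Bigr).
\]
So the regret against $a$ is at most $2\gamma T+(\log n)/\eta=3\gamma T$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:step} also holds when $\ell_t$ depends on the earlier pulls, and it then controls the regret against the best arm in hindsight. Indeed, it shows that $\exp\bigl(\eta\sum_{s<t}(r_s(a)-2\gamma)\bigr)/X_t(a)$ is a supermartingale with initial value $n$. Hence $\E\exp\bigl(\eta\sum_tr_t(a)\bigr)\le ne^{2\eta\gamma T}$. Summing over $a$ and applying Jensen's inequality gives $\E\max_a\sum_tr_t(a)\le4\gamma T$.
\end{remark}

\section{Lower Bounds}\label{sec:lb}

Write $\Lambda(K)=\frac1{16}\min\{K,T\}^{1/3}T^{2/3}$. All our lower bounds come from the following statement, proved in Section~\ref{sec:meta}. In it, $C$ is a set of candidates for the best arm, $\pi$ is a prior on them, and $b$ is a reference arm.

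\begin{theorem}[Meta lower bound]\label{thm:meta}
Let $C\subseteq V$ and $b\in V\setminus C$, and suppose that no edge goes from $C\cup\{b\}$ to $C$. Let $\pi$ be a probability distribution supported in $C$. Let $d>0$ and $m\ge1$ satisfy
\[
\pi(\Nout(v))\le1/d\quad\text{and}\quad\pi(v)\le1/m\qquad\text{for all }v\in V.
\]
Then $R(G,T)\ge\Lambda\bigl(\max\{2d,\log(m+1)\}\bigr)$ for every $T\ge1$.
\end{theorem}

\subsection{Lower Bound via Packing Independent Sets}

\begin{proof}[Proof of Theorem~\ref{thm:pack}]
Pick any $b\in S$ and let $\pi$ be uniform on $C=S\setminus\{b\}$. Theorem~\ref{thm:meta} applies with $m=|S|-1$ and $d=m/k$. Since $|S|\ge2$, we have $2d\ge|S|/k$.
\end{proof}

\subsection{Lower Bound via the Dual Program}

\begin{lemma}\label{lem:frac}
If $G$ is weakly observable, $y$ is a fractional packing and $S$ is independent, then $R(G,T)\ge\Lambda(y(S))$.
\end{lemma}

\begin{proof}
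We apply Theorem~\ref{thm:meta} with $m=1$. If $y(S)\le2$, take $v,b$ from~\eqref{eq:weak}, $C=\{v\}$ and $d=1$. Otherwise take any $b\in S$, $C=S\setminus\{b\}$, $d=y(C)\ge y(S)-1$, and $\pi=y/d$ on $C$. In both cases $2d\ge y(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $y=\mathbf 1_Y$ be a packing with $|Y|=\zeta=\delta^*/\alpha$. Each vertex of $Y$ has no self-loop and at most one out-neighbor in $Y$. Mark the vertices of $Y$ independently with probability $1/2$, and let $S$ consist of the marked vertices with no marked out-neighbor. Then $S$ is independent, and $\E|S|\ge\zeta/4$. For an outcome with $|S|\ge\zeta/4$, Lemma~\ref{lem:frac} gives $R(G,T)\ge\Lambda(\zeta/4)$. The theorem follows because $T\ge\zeta$ and $16\cdot4^{1/3}<26$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:color}]
Take a fractional packing with $y(U)=\delta^*$. One of the $\chi$ independent sets has weight at least $\delta^*/\chi$, and Lemma~\ref{lem:frac} applies to it.

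Suppose next that each edge can be charged to one of its ends so that no vertex is charged more than $c$ times. Then every nonempty $W\subseteq U$ spans at most $c|W|$ edges, so it has a vertex with at most $2c$ neighbors in $W$. By induction, $2c+1$ independent sets cover $U$. If the in-degrees are at most $\Delta$, charge each edge to its head, so that $c=\Delta$. If $G$ is $1$-degenerate, charge each edge to the vertex whose step deletes it. Each kind of step occurs at most once at a vertex, so $c=2$.
\end{proof}

\section{Proof of the Meta Lower Bound (Theorem~\ref{thm:meta})}\label{sec:meta}

Fix an algorithm. Let $R>0$ be any upper bound on its regret over the finitely many loss sequences with values in $\{0,\frac12,1\}$. We must show that $R\ge\Lambda(K)$, where $K=\max\{2d,\log(m+1)\}$. We may assume that $R\le T/16$. Put
\[
\eps=8R/T\in(0,\tfrac12].
\]

\subsection{Two Distributions and One Event}

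Draw an arm $I\sim\pi$ and a uniformly random round $\tau\in[T]$, independently, and hide both from the algorithm. Call the arms outside $C\cup\{b\}$ \emph{costly}. Given $I$ and $\tau$, generate all losses independently in one of two ways.
\begin{itemize}
\item Under $Q$, the costly arms have loss $1$, the arm $b$ has loss $\frac12$, and each arm in $C$ has Bernoulli losses with mean $\frac{1+\eps}2$.
\item Under $P$, the same holds except that the losses of arm $I$ have mean $\frac{1-\eps}2$.
\end{itemize}
Let $N$ count the pulls of costly arms, and let $M$ count the rounds in which $I$ is observed. The event we test is $F=\{A_\tau=I\}$.

The arm with the smallest mean is $I$ under $P$ and $b$ under $Q$. In either case the regret against that arm is at most $R$ given $I$ and the losses, and hence also on average. Given $I$, the arm $A_t$ is independent of $\ell_t$, so each pull contributes the difference of the means. This difference is at least $\frac\eps2$ for every other arm, and at least $\frac12$ for a costly arm. As $R=\eps T/8$,
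\[
P(A_\tau\ne I)\le\frac14,\qquad Q(A_\tau\ne b)\le\frac14,\qquad \E_PN\le\frac{\eps T}4,\qquad \E_QN\le\frac{\eps T}4 .
\]
Only costly arms observe arms of $C$, so $M\le N$. Thus
\begin{equation}\label{eq:P}
P(F)\ge\frac34,\qquad \E_PM\le\frac{\eps T}4 .
\end{equation}
Under $Q$, the arm $I$ is independent of $(\tau,A_1,\dots,A_T)$. Averaging over $I$ first, and using $\pi(b)=0$, we get
\begin{equation}\label{eq:Q}
Q(F)=\E_Q\,\pi(A_\tau)\le\frac1{4m},\qquad
\E_QM=\sum_{t=1}^T\E_Q\,\pi(\Nout(A_t))\le\frac{\E_QN}{d}\le\frac{\eps T}{4d}.
\end{equation}

\subsection{From Relative Entropy to Regret}

Now regard $P$ and $Q$ as the laws of the record $\omega$ that lists $I$, $\tau$, the pulled arms and the observed losses. They have the same finite support. The probability of a record is a product with one factor for each entry, and only the factors for observations of arm $I$ differ between $P$ and $Q$. Therefore
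\[
\log\frac{P(\omega)}{Q(\omega)}=\lambda D,\qquad\text{where}\quad
\lambda=\log\frac{1+\eps}{1-\eps}\le\frac{2\eps}{1-\eps}\le4\eps
\]
and $D$ is the number of zeros minus the number of ones observed on arm $I$.

Whether $I$ is observed in round $t$ is independent of $\ell_t(I)$. Hence $\E_PD=\eps\,\E_PM$ and $\E_QD=-\eps\,\E_QM$. By~\eqref{eq:P} and~\eqref{eq:Q}, Lemma~\ref{lem:kl} applies to $(P,Q)$ with the event $F$ and $s=m$. It also applies to $(Q,P)$ with the complement of $F$ and $s=1$. We obtain
\begin{align*}
\tfrac14\log_2(m+1)&\le\KL(P\|Q)=\lambda\eps\,\E_PM\le\eps^3T,\\
\tfrac14&\le\KL(Q\|P)=\lambda\eps\,\E_QM\le\eps^3T/d .
\end{align*}
Together these give $8\eps^3T\ge K$, and so $R=\eps T/8\ge\frac1{16}K^{1/3}T^{2/3}\ge\Lambda(K)$. \qed

\section{Conclusion and Future Work}

The last display explains the two terms of Theorem~\ref{thm:pack}. When a good arm is present, singling it out takes order $\eps^{-2}\log|S|$ observations of that arm. When none is present, ruling one out takes order $\eps^{-2}$ observations of a typical candidate, and a costly pull reveals only $k$ candidates.

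The direct-sum bound of~\cite{CHZ23} is not covered by our argument. It requires the logarithmic number of observations under $Q$, whereas we obtain it under $P$. It would be interesting to have an equally short proof of that extension.

\begin{thebibliography}{KNVM14}

\bibitem[ACDK15]{ACDK15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren.
Online learning with feedback graphs: Beyond bandits.
In \emph{COLT}, 2015. arXiv:1502.07617.

\bibitem[ACFS02]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[BMS09]{BMS09}
S.~Bubeck, R.~Munos, and G.~Stoltz.
Pure exploration in multi-armed bandits problems.
In \emph{ALT}, 2009.

\bibitem[CHLZ21]{CHLZ21}
H.~Chen, Z.~Huang, S.~Li, and C.~Zhang.
Understanding bandits with graph feedback.
In \emph{NeurIPS}, 2021. arXiv:2105.14260.

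\bibitem[CHZ23]{CHZ23}
H.~Chen, Y.~He, and C.~Zhang.
On interpolating experts and multi-armed bandits.
arXiv:2307.07264, 2023.

\bibitem[CLS05]{CLS05}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Transactions on Information Theory}, 51(6), 2005.

\bibitem[CMS07]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem[GMS17]{GMS17}
S.~Gerchinovitz, P.~M\'enard, and G.~Stoltz.
Fano's inequality for random variables.
arXiv:1702.05985, 2017.

\bibitem[HZ22]{HZ22}
Y.~He and C.~Zhang.
Improved algorithms for bandit with graph feedback via regret decomposition.
arXiv:2205.15076, 2022.

\bibitem[KC23]{KC23}
T.~Koc\'ak and A.~Carpentier.
Online learning with feedback graphs: The true shape of regret.
In \emph{ICML}, 2023. arXiv:2306.02971.

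\bibitem[KCG16]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 17, 2016. arXiv:1407.4443.

\bibitem[KNVM14]{KNVM14}
T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations.
In \emph{NeurIPS}, 2014.

\bibitem[LTZZ22]{LTZZ22}
H.~Luo, H.~Tong, M.~Zhang, and Y.~Zhang.
Improved high-probability regret for adversarial bandits with time-varying feedback graphs.
arXiv:2210.01376, 2022.

\bibitem[LY26]{LY26}
J.~Lee and H.~Yoo.
Nearly linear-time follow-the-perturbed-leader for weakly observable graph bandits.
arXiv:2611.04307, 2026.

\bibitem[MS11]{MS11}
S.~Mannor and O.~Shamir.
From bandits to experts: On the value of side-observations.
In \emph{NeurIPS}, 2011.

\bibitem[MT04]{MT04}
S.~Mannor and J.~N. Tsitsiklis.
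The sample complexity of exploration in the multi-armed bandit problem.
\emph{Journal of Machine Learning Research}, 5:623--648, 2004.

\bibitem[NB16]{NB16}
G.~Neu and G.~Bart\'ok.
Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits.
\emph{Journal of Machine Learning Research}, 17(154):1--21, 2016.

\bibitem[Neu15]{Neu15}
G.~Neu.
Explore no more: Improved high-probability regret bounds for non-stochastic bandits.
In \emph{NeurIPS}, 2015.

\bibitem[Sch86]{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem[TI24]{TI24}
T.~Tsuchiya and S.~Ito.
A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds.
arXiv:2405.20028, 2024.

\bibitem[Wal47]{Wal47}
A.~Wald.
\emph{Sequential Analysis}. Wiley, 1947.

\end{thebibliography}

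\end{document}
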